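# LIMIT THEOREMS FOR THE CVaR HEDGING ALGORITHM USING A SINGLE LYAPUNOV FUNCTION

Claude

*Autonomous unpublished manuscript*

Bardou, Frikha, and Pagès (2016) use stochastic approximation to compute a static hedge of minimal conditional value-at-risk (CVaR), together with its value-at-risk (VaR) and its CVaR. Their main result is the almost sure convergence of the algorithm and a central limit theorem (CLT) for its averages. We show that each statement lacks a hypothesis, and we give a short, self-contained proof of the corrected result. The proof rests on one Lyapunov inequality, which controls the three estimates at once. For square integrable data and the usual steps, the algorithm converges whenever an optimal hedge exists. If, in addition, the original density assumptions hold and the steps are $\gamma_1n^{-\beta}$ with $1/2<\beta<1$, the CLT holds as published for the CVaR estimate, and for the whole vector after an explicit recentering. The recentering can be dropped when the linearization error of the gradient at the optimum $y^*$ is $o(|y-y^*|^{1/\beta})$. Here $o$ cannot be replaced by $O$.

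KEY WORDS: CVaR, hedging, stochastic approximation, Lyapunov function, Ruppert–Polyak averaging.

## 1. INTRODUCTION

In an incomplete market, a loss $L$ cannot in general be replicated, and its holder has to choose a criterion for the residual risk. Let $X\in\mathbb R^d$ be the price increment of the traded assets over the hedging period. If the criterion is the CVaR at level $\alpha\in(0,1)$, the representation of Rockafellar and Uryasev (2000) turns the choice of a position $\theta$ into the convex problem

$$
C^*=\inf_{(\xi,\theta)\in\mathbb R\times\mathbb R^d}V(\xi,\theta),\qquad V(\xi,\theta)=\xi+\frac1{1-\alpha}\mathbb E\big[(L-\theta\cdot X-\xi)_+\big].\tag{1.1}
$$

Bardou, Frikha, and Pagès (2016), henceforth BFP, solve (1.1) by a stochastic gradient descent $(\xi_n,\theta_n)$ and estimate $C^*$ by a companion recursion $C_n$. This algorithm is the building block of their quantization-based methods. The two theorems in the body of their paper state that it converges almost surely (BFP, Theorem 3.2) and that its averages are asymptotically normal (BFP, Theorem 3.5). These theorems are our subject.

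The existing proofs of convergence have two stages. BFP follow Bardou, Frikha, and Pagès (2009), who treat the case without hedging. They first apply a Robbins–Monro theorem to the gradient descent. They then write $C_n$ as a weighted mean and use a second martingale, Kronecker's lemma, and Cesàro's lemma. Bercu, Costa, and Gadat (2021) proceed similarly for two-time-scale algorithms.

For the CLT, BFP quote the averaging principle of Ruppert (1988) and Polyak and Juditsky (1992). The classical proof of this principle combines estimates on products of matrices with a martingale CLT; see Chewi (2026, Section 12.3) for a recent exposition. A shorter route uses summation by parts, as in Bach and Moulines (2011) and Fort (2015). It needs a mean square bound on the iterates, which is a further piece of work.

We replace the two stages and the mean square analysis by one inequality for the function

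$$
|(\xi,\theta)-(\xi^*,\theta^*)|^2+\sqrt{1+(C-C^*)^2}-1,\tag{1.2}
$$

where $(\xi^*,\theta^*)$ solves (1.1). Up to terms in $\gamma^2$, a step of size $\gamma$ lowers the squared distance by at least $2\gamma(V-C^*)$ on average. The square root has slope at most one, so the bias of the companion recursion costs at most half of this gain. One supermartingale therefore gives the convergence of all components, and the same inequality gives their rate. Summation by parts then reduces the CLT to the one for i.i.d. vectors. No theorem on stochastic approximation, Kronecker lemma, matrix product, or martingale CLT is needed. Second moments suffice, whereas the CLT of BFP assumes moments of order greater than two.

We have not found the function (1.2) used for this purpose in earlier work. The other devices are classical. The supermartingale normalization is that of Robbins and Siegmund (1971), and the treatment of multiple minimizers is the usual one for quasi-Fejér sequences (see Combettes and Pesquet 2015). The recursion for the rate goes back to Chung (1954). Stopping the iterates and comparing the noise with its value at the optimum are found in Polyak and Juditsky (1992). The summation by parts is the one cited above.

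The two theorems of BFP cannot be proved exactly as printed, because both have counterexamples.

- Absence of arbitrage does not imply that (1.1) has a solution. This is the known phenomenon of $\rho$-arbitrage; see Armstrong and Brigo (2019) and Herdegen and Khan (2022). We assume only that a solution exists. Our Theorem 3.2 thus covers every case in which the published conclusion is true.
- BFP quote the averaging principle for a mean field that is merely $\mathcal C^1$, without a condition on the linearization error such as that of Polyak and Juditsky (1992). In this generality the averages can be biased at the scale $n^{-1/2}$. Our Theorem 3.6 identifies the bias under the original density assumptions. It gives the published conclusion, with the published covariance, under a condition whose order is sharp.

Section 2 deals with the existence of an optimal hedge. Section 3 presents the algorithm, the Lyapunov inequality, and the limit theorems, whose proofs are completed in the Appendix. Section 4 contains the counterexamples, on which the proofs do not depend.

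**Notations:**

- $x\cdot y$ and $|x|$ are the Euclidean scalar product and norm, and $t_\pm=\max(\pm t,0)$.
- $\kappa=1/(1-\alpha)$, $U=(X,L)$, $A=(1,X)$, and $y=(\xi,\theta)$, so that $y\cdot A=\xi+\theta\cdot X$.
- $e=(1,0,\dots,0)\in\mathbb R^{d+1}$.
- $\xrightarrow{\mathcal L}$ stands for convergence in distribution.

## 2. THEORETICAL ASPECTS OF THE HEDGING PROBLEM

### 2.1. Background on the Objective Function

In this section, $X$ and $L$ are integrable. The CVaR of an integrable loss $Y$ is

$$
\mathrm{CVaR}_\alpha(Y)=\min_{\xi\in\mathbb R}\big\{\xi+\kappa\,\mathbb E[(Y-\xi)_+]\big\}.
$$

Set

$$
v(y,U)=\xi+\kappa(L-y\cdot A)_+,\qquad g(y,U)=e-\kappa A\,\mathbf 1_{\{L\ge y\cdot A\}},\qquad B=1+\kappa|A|.
$$

Then $V(y)=\mathbb E[v(y,U)]$, and $g(y,U)$ is a subgradient of the convex function $v(\cdot,U)$ at $y$. For all $y,z\in\mathbb R^{d+1}$,

$$
\begin{gathered}
g(y,U)\cdot(y-z)\ge v(y,U)-v(z,U),\\
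|g(y,U)|\le B,\qquad |v(y,U)-v(z,U)|\le B|y-z|.
\end{gathered}\tag{2.1}
$$

In particular, $V$ is convex and Lipschitz continuous.

### 2.2. Existence of an Optimal Hedge

PROPOSITION 2.1. *The set $\operatorname{Argmin}V$ is nonempty and compact if and only if*

$$
\mathrm{CVaR}_\alpha(-\theta\cdot X)>0\quad\text{for every }\theta\ne0.\tag{2.2}
$$

*Proof.* The function $V_0(y)=\xi+\kappa\mathbb E[(y\cdot A)_-]$ is continuous and positively homogeneous, and $|V-V_0|\le\kappa\mathbb E|L|$. Since $V_0(\xi,0)>0$ for $\xi\neq0$, condition (2.2) says that $V_0>0$ outside the origin. In that case $V_0(y)\ge c|y|$ for some $c>0$, so $V$ is coercive.

Otherwise $V_0(u)\le0$ for some $u\ne0$. Then $V(y+tu)\le V(y)+tV_0(u)\le V(y)$ for all $y$ and $t\ge0$, so $\operatorname{Argmin}V$ is empty or unbounded. □

REMARK 2.2. Suppose, as BFP do, that no hyperplane carries the law of $X$. If there is a random variable $Z$ with $0<Z<\kappa$, $\mathbb E[Z]=1$, and $\mathbb E[ZX]=0$, then

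$$
V_0(y)=\mathbb E\big[Z(y\cdot A)_++(\kappa-Z)(y\cdot A)_-\big]>0\qquad(y\ne0).
$$

Thus (2.2) holds for every $\alpha$ when $X$ is centered. It holds for $\alpha$ close enough to $1$ when there is an equivalent martingale measure with bounded density. See Herdegen and Khan (2022) for dual conditions of this kind.

## 3. COMPUTATIONAL ASPECTS OF THE HEDGING PROBLEM

### 3.1. The Algorithm and Its Almost Sure Convergence

Let $(U_n)_{n\ge1}$ be i.i.d. copies of $U$, independent of the initial value $\phi_0=(y_0,C_0)$. The algorithm of BFP is

$$
y_n=y_{n-1}-\gamma_n\,g(y_{n-1},U_n),\qquad C_n=(1-\gamma_n)C_{n-1}+\gamma_n\,v(y_{n-1},U_n).\tag{3.1}
$$

With $\phi=(y,C)$ and $H(\phi,U)=\big(g(y,U),\,C-v(y,U)\big)$, it reads $\phi_n=\phi_{n-1}-\gamma_nH(\phi_{n-1},U_n)$. In BFP, the law of $U$ is a conditional law given the current state of the market. Its origin plays no role here.

ASSUMPTION 3.1. *The variables $X$ and $L$ are square integrable. The steps $\gamma_n$ are positive and deterministic, with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$.*

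THEOREM 3.2. *Let Assumption 3.1 hold, and suppose that $V$ has a minimizer. Then, almost surely, $y_n$ converges to a random point of $\operatorname{Argmin}V$ and $C_n$ converges to $C^*$. In particular, this holds under (2.2), and $\operatorname{Argmin}V$ is then compact.*

No density, differentiability, or uniqueness is assumed. The proof, given in Section A.2, rests on the next proposition.

By conditioning on $\phi_0$, we take it deterministic in all proofs. Each $\phi_n$ is then square integrable, by (2.1). We write $\mathbb E_n$ for the conditional expectation given $U_1,\dots,U_n$. Let $\psi(t)=\sqrt{1+t^2}-1$, so that

$$
\psi\ge\psi(0)=0,\qquad|\psi'|\le1,\qquad0\le\psi''\le1.
$$

For $z\in\operatorname{Argmin}V$, define the nonnegative variables

$$
W_n(z)=|y_n-z|^2+\psi(C_n-C^*),\qquad D_n=V(y_n)-C^*+\psi(C_n-C^*).
$$

PROPOSITION 3.3. *(Lyapunov inequality) Let Assumption 3.1 hold and let $z\in\operatorname{Argmin}V$. There is a constant $K$ such that, whenever $\gamma_n\le1$,*

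$$
\mathbb E_{n-1}[W_n(z)]\le W_{n-1}(z)-\gamma_nD_{n-1}+K\gamma_n^2\big(1+W_{n-1}(z)\big).\tag{3.2}
$$

*Proof.* Write $\gamma=\gamma_n$, $y=y_{n-1}$, $c=C_{n-1}-C^*$, and $w=v(y,U_n)-C^*$. Then $m:=\mathbb E_{n-1}[w]=V(y)-C^*\ge0$. Expanding the square and using (2.1), we get

$$
\mathbb E_{n-1}\big[|y_n-z|^2\big]\le|y-z|^2-2\gamma m+\gamma^2\mathbb E[B^2].
$$

Since $C_n-C^*=(1-\gamma)c+\gamma w$, Taylor's formula and the properties of $\psi$ give

$$
\begin{aligned}
\mathbb E_{n-1}[\psi(C_n-C^*)]&\le\psi\big((1-\gamma)c\big)+\gamma\,\psi'\big((1-\gamma)c\big)\,m+\tfrac12\gamma^2\mathbb E_{n-1}[w^2]\\
&\le(1-\gamma)\psi(c)+\gamma m+\tfrac12\gamma^2\mathbb E_{n-1}[w^2].
\end{aligned}
$$

By (2.1), $\frac12\mathbb E_{n-1}[w^2]\le\operatorname{Var}(v(z,U))+\mathbb E[B^2]\,|y-z|^2$. Adding the two displays yields (3.2). □

### 3.2. Rate of Convergence of the Averaged Algorithm

Let $\overline\phi_n=(\overline\xi_n,\overline\theta_n,\overline C_n)=\frac1n\sum_{k=0}^{n-1}\phi_k$. The following is Assumption 3.3 of BFP, with the existence of the target made explicit.

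ASSUMPTION 3.4. *The pair $(X,L)$ has a density $p$, and:*

*(i) $p(x,\cdot)$ is continuous for every $x$;*

*(ii) $\int\sup_{|\xi|\le R}p(x,\xi+\theta\cdot x)\,dx<\infty$ for all $\theta$ and $R$;*

*(iii) $\int(1+|x|^2)\sup_{|\theta|\le R}p(x,\xi+\theta\cdot x)\,dx<\infty$ for all $\xi$ and $R$;*

*(iv) $V$ has a minimizer $y^*=(\xi^*,\theta^*)$, and $\int p(x,\xi^*+\theta^*\cdot x)\,dx>0$.*

PROPOSITION 3.5. *Under Assumptions 3.1 and 3.4, $V$ is $\mathcal C^2$. With $a=(1,x)$,*

$$
\nabla V(y)=\mathbb E[g(y,U)],\qquad\nabla^2V(y)=\kappa\int aa^T\,p(x,y\cdot a)\,dx.\tag{3.3}
$$

*The matrix $Q=\nabla^2V(y^*)$ is positive definite, and $y^*$ is the only minimizer. On each bounded set, $V(y)-C^*$ lies between two positive multiples of $|y-y^*|^2$.*

*Proof.* Since $\mathbb P(L=y\cdot A)=0$, dominated convergence gives

$$
\nabla V(y)=\mathbb E[g(y,U)]=e-\kappa\int a\int_{y\cdot a}^\infty p(x,l)\,dl\,dx.
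$$

Let $|y|\le R$. If $|x|\le1$, then $|y\cdot a|\le2R$. If $|x|>1$, then $y\cdot a=\theta'\cdot x$, where $\theta'=\theta+\xi x/|x|^2$ satisfies $|\theta'|\le2R$. Hence (ii) with $\theta=0$ and (iii) with $\xi=0$ show that $|a|^2\sup_{|y|\le R}p(x,y\cdot a)$ is integrable. By (i), we may differentiate again under the integral, and the result is continuous.

For $u\ne0$, we have $u\cdot a\ne0$ for almost every $x$, so $u^TQu>0$ by (iv). Taylor's formula gives the quadratic bounds near $y^*$. Convexity then gives uniqueness, and compactness extends the bounds to bounded sets. □

Set $\phi^*=(y^*,C^*)$ and

$$
P=\begin{pmatrix}Q&0\\0&1\end{pmatrix},\qquad\Gamma=\operatorname{Cov}\big(H(\phi^*,U)\big),\qquad\Sigma=P^{-1}\Gamma P^{-1}.
$$

Let $S=(L-y^*\cdot A)_+$. The equation $\nabla V(y^*)=0$ means that $\kappa\mathbb P(S>0)=1$ and $\mathbb E[X\mathbf 1_{\{S>0\}}]=0$. Therefore

$$
\Gamma=\begin{pmatrix}\kappa-1&0&\kappa(\kappa-1)\mathbb E[S]\\0&\kappa^2\mathbb E[XX^T\mathbf 1_{\{S>0\}}]&\kappa^2\mathbb E[XS]\\\kappa(\kappa-1)\mathbb E[S]&\kappa^2\mathbb E[XS]^T&\kappa^2\operatorname{Var}(S)\end{pmatrix}.
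$$

Thus $P$ and $\Gamma$ are the matrices (3.12) and (3.13) of BFP. Finally, define the linearization error and the associated bias by

$$
r(y)=\nabla V(y)-Q(y-y^*),\qquad b_n=\Big(\frac1n\sum_{k=0}^{n-1}Q^{-1}r(y_k),\ 0\Big)\in\mathbb R^{d+2}.
$$

THEOREM 3.6. *(Central limit theorem) Let Assumptions 3.1 and 3.4 hold, with $\gamma_n=\gamma_1n^{-\beta}$, $\gamma_1>0$, and $\frac12<\beta<1$.*

*(i) We have*

$$
\sqrt n\,\big(\overline\phi_n-\phi^*+b_n\big)\xrightarrow{\mathcal L}\mathcal N(0,\Sigma).
$$

*In particular, $\sqrt n\,(\overline C_n-C^*)\xrightarrow{\mathcal L}\mathcal N\big(0,\kappa^2\operatorname{Var}(S)\big)$.*

*(ii) If moreover*

$$
|r(y)|=o\big(|y-y^*|^{1/\beta}\big)\quad\text{as }y\to y^*,\tag{3.4}
$$

*then $\sqrt n\,b_n\to0$ in probability, and*

$$
\sqrt n\,\big(\overline\phi_n-\phi^*\big)\xrightarrow{\mathcal L}\mathcal N(0,\Sigma).\tag{3.5}
$$

The proof is in Section A.3.

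REMARK 3.7. Condition (3.4) holds if $\nabla^2V$ is Hölder continuous at $y^*$ with an exponent $\lambda>1/\beta-1$. This is the range found in Polyak and Juditsky (1992). By (3.3), it suffices that

$$
|p(x,l)-p(x,l')|\le\Lambda(x)|l-l'|^\lambda,\qquad\int(1+|x|)^{2+\lambda}\Lambda(x)\,dx<\infty.
$$

The case $\lambda=1$ covers every $\beta\in(\frac12,1)$.

## 4. COUNTEREXAMPLES

Both examples have one period and one asset, whose price moves from $1$ to $1+X\ge0$. The variable $X$ has a density and takes both signs, and $X$ and $L$ are bounded. Hence the no-arbitrage, nondegeneracy, and moment assumptions of BFP all hold.

### 4.1. An Arbitrage-Free Market with No Optimal Hedge

Fix any $\alpha\in(0,1)$. Let $X$ be uniform on $[-1,4\kappa-1]$, and let $L$ be uniform on $[0,1]$ and independent of $X$. The upper tail of $-X$ of probability $1-\alpha$ is uniform on $[-3,1]$, so $\mathrm{CVaR}_\alpha(-X)=-1$. It follows that

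$$
\mathrm{CVaR}_\alpha(L-\theta X)\le1-\theta\qquad(\theta>0).
$$

Thus $V$ has no minimizer, contrary to Theorem 3.2 of BFP. The gap is in their coercivity argument, which multiplies a lower bound on $d\mathbb P/d\mathbb P^*$, for a martingale measure $\mathbb P^*$, by the possibly negative quantity $v(y,U)$.

### 4.2. A Continuous Density for Which Averaging Is Biased

Fix $\beta\in(\frac12,1)$ and $\gamma_1>0$. Take $\gamma_n=\gamma_1n^{-\beta}$, $q=1/\beta$, and $\alpha=\frac12$. Let $X$ be uniform on $[-1,1]$. Let $L$ be independent of $X$, with a continuous, compactly supported density, and with distribution function

$$
F(t)=\tfrac12+t+|t|^q\quad\text{for }t\text{ near }0.
$$

Such a law exists because $q>1$. Here $\nabla V(y)=\mathbb E[A(2F(y\cdot A)-1)]$. Hence Assumption 3.4 holds with $y^*=0$ and $Q=\operatorname{diag}(2,\frac23)$, and $\Sigma_{11}=\frac14$.

Near $0$, we have $r(y)=2\mathbb E[A\,|y\cdot A|^q]=O(|y|^q)$. By homogeneity, its first coordinate satisfies, for some $c_0>0$,

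$$
r_1(y)\ge c_0|y|^q\quad\text{for }y\text{ near }0.\tag{4.1}
$$

PROPOSITION 4.1. *In this example, $\liminf_n\mathbb P(\overline\xi_{2n}<0)>\frac12$. Hence (3.5) fails, although (3.4) holds with $O$ in place of $o$.*

*Proof.* We first show that the iterates stay, on average, at a distance at least of order $\sqrt{\gamma_n}$ from $0$. We have $\xi_k=\xi_{k-1}-\gamma_ks_k$ with $s_k=\pm1$. Since $F$ is Lipschitz, there is a constant $K$ such that

$$
|\mathbb E_{k-1}[s_k]|=|\partial_\xi V(y_{k-1})|\le K|y_{k-1}|.
$$

Fix $n$ with $\gamma_n\le1$, and set $x_k=\xi_k/\sqrt{\gamma_n}$ and $t_k=\gamma_k/\sqrt{\gamma_n}$. For $n<k\le2n$, we have $\frac12\sqrt{\gamma_n}\le t_k\le\sqrt{\gamma_n}$. Use $\cos x\ge1-|x|$ and, for $t\in[0,1]$, $t^2/4\le1-\cos t\le t^2/2$. This gives

$$
\begin{aligned}
\mathbb E_{k-1}[\cos x_{k-1}-\cos x_k]&=(1-\cos t_k)\cos x_{k-1}-\mathbb E_{k-1}[s_k]\sin t_k\sin x_{k-1}\\
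&\ge\gamma_n/16-(K+1)\sqrt{\gamma_n}\,|y_{k-1}|.
\end{aligned}
$$

The increments $\cos x_{k-1}-\cos x_k$ are bounded in absolute value by $\sqrt{\gamma_n}$, and their sum is at most $2$. This sum differs from the sum of their conditional means by a variable $N_n$ with $\mathbb E[N_n^2]\le n\gamma_n$. Therefore

$$
(K+1)\sqrt{\gamma_n}\sum_{k=n}^{2n-1}|y_k|\ge n\gamma_n/16-2-|N_n|.
$$

As $n\gamma_n\to\infty$, there is $c_1>0$ such that $\frac1n\sum_{k=n}^{2n-1}|y_k|\ge c_1n^{-\beta/2}$ with probability tending to one. On this event, Jensen's inequality gives $\sum_{k=n}^{2n-1}|y_k|^q\ge c_1^q\sqrt n$.

By Theorem 3.2, almost surely (4.1) applies to all but finitely many $y_k$. Hence the first coordinate of the bias satisfies $\mathbb P(\sqrt{2n}\,b_{2n,1}\ge c_2)\to1$ for some $c_2>0$. Theorem 3.6(i) now yields

$$
\liminf_n\mathbb P(\overline\xi_{2n}<0)\ge\lim_n\mathbb P\big(\sqrt{2n}\,(\overline\xi_{2n}+b_{2n,1})<c_2\big)>\tfrac12.\qquad\square
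$$

The example satisfies all the hypotheses of Theorem 3.5 of BFP. It therefore disproves that statement, as well as the $\mathcal C^1$ form of the averaging principle quoted as their Theorem A.2.

## APPENDIX

### A.1. Classical Results Used

Besides dominated convergence and Slutsky's lemma, we use two limit theorems.

- A nonnegative supermartingale converges almost surely to a finite limit.
- If $(Y_k)$ are i.i.d., centered, square integrable vectors, then $n^{-1/2}\sum_{k\le n}Y_k\xrightarrow{\mathcal L}\mathcal N(0,\operatorname{Cov}(Y_1))$.

### A.2. Proof of Theorem 3.2

Fix $z\in\operatorname{Argmin}V$. The products $\Pi_n=\prod_{k\le n}(1+K\gamma_k^2)$ increase to a finite limit $\Pi_\infty$. By (3.2), the variables $M_n=(1+W_n(z))/\Pi_n$ satisfy, for all large $n$,

$$
\mathbb E_{n-1}[M_n]\le M_{n-1}-\gamma_nD_{n-1}/\Pi_\infty.
$$

Thus $M_n$, and hence $W_n(z)$, converges almost surely to a finite limit. Taking expectations and summing gives $\mathbb E[\sum_n\gamma_nD_{n-1}]<\infty$. Since $\sum\gamma_n=\infty$, we get $\liminf_nD_n=0$ almost surely.

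Fix an outcome for which these conclusions hold for every $z$ in a countable dense subset $\mathcal Z$ of $\operatorname{Argmin}V$. The sequence $(y_n)$ is bounded. So there is a subsequence along which $D_n\to0$ and $y_n$ tends to some $y_\infty$. By the definition of $D_n$, we have $y_\infty\in\operatorname{Argmin}V$, and $\psi(C_n-C^*)\to0$ along this subsequence. This identifies the limit of $W_n(z)$ as $|y_\infty-z|^2$ for every $z\in\mathcal Z$. Hence

$$
\limsup_nW_n(y_\infty)\le2\lim_nW_n(z)+2|y_\infty-z|^2=4|y_\infty-z|^2\qquad(z\in\mathcal Z).
$$

By density, $W_n(y_\infty)\to0$. That is, $y_n\to y_\infty$ and $C_n\to C^*$. The last assertion of the theorem follows from Proposition 2.1. □

### A.3. Proof of Theorem 3.6

Write $\Delta_n=\phi_n-\phi^*$ and $W_n=W_n(y^*)$. Fix $R>0$ and set

$$
\Omega_n=\{|\Delta_k|\le R\text{ for all }k\le n\},\qquad\Omega_\infty=\bigcap_n\Omega_n.
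$$

By Theorem 3.2 and the uniqueness of $y^*$, we have $\Delta_n\to0$ almost surely. Hence $\mathbb P(\Omega_\infty)\to1$ as $R\to\infty$. To show that a remainder tends to zero in probability, it is therefore enough to do so on $\Omega_\infty$ for each $R$. The constants below may depend on $R$.

*Step 1: The rate.* By Proposition 3.5 and the identity $\psi(t)=t^2/(1+\sqrt{1+t^2})$, the quantities $W_n$, $D_n$, and $|\Delta_n|^2$ are within constant factors of one another on $\Omega_n$. Let $u_n=\mathbb E[W_n\mathbf 1_{\Omega_n}]$. Multiply (3.2) by $\mathbf 1_{\Omega_{n-1}}$ and take expectations. For some $\mu,K_1>0$ and all large $n$, this gives

$$
u_n\le(1-2\mu\gamma_n)u_{n-1}+K_1\gamma_n^2.
$$

Since $\gamma_{n-1}/\gamma_n=1+O(1/n)=1+o(\gamma_n)$, we obtain for large $n$

$$
\frac{u_n}{\gamma_n}\le(1-\mu\gamma_n)\frac{u_{n-1}}{\gamma_{n-1}}+K_1\gamma_n\le\max\Big(\frac{u_{n-1}}{\gamma_{n-1}},\frac{K_1}\mu\Big).
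$$

So $u_n/\gamma_n$ is bounded, and

$$
\mathbb E\big[|\Delta_n|^2\mathbf 1_{\Omega_\infty}\big]\le K_2\,n^{-\beta}\qquad(n\ge1).\tag{A.1}
$$

*Step 2: Summing the recursion.* Let $h(\phi)=\mathbb E[H(\phi,U)]=(\nabla V(y),\,C-V(y))$, which vanishes at $\phi^*$. Define

$$
\delta_k=H(\phi_{k-1},U_k)-H(\phi^*,U_k)-h(\phi_{k-1}).
$$

As $H(\phi_{k-1},U_k)=(\Delta_{k-1}-\Delta_k)/\gamma_k$, summation by parts gives

$$
\sum_{k=0}^{n-1}h(\phi_k)=-\sum_{k=1}^nH(\phi^*,U_k)-\sum_{k=1}^n\delta_k+\Bigg[\frac{\Delta_0}{\gamma_1}-\frac{\Delta_n}{\gamma_n}+\sum_{k=1}^{n-1}\Big(\frac1{\gamma_{k+1}}-\frac1{\gamma_k}\Big)\Delta_k\Bigg].\tag{A.2}
$$

By (A.1), the $L^1$ norm of the bracket on $\Omega_\infty$ is $O\big(n^{\beta/2}+\sum_{k=1}^nk^{\beta/2-1}\big)=o(\sqrt n)$.

The variables $\delta_k\mathbf 1_{\Omega_{k-1}}$ are martingale increments. Their second moments are at most $\mathbb E[\rho(\phi_{k-1})\mathbf 1_{\Omega_{k-1}}]$, where

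$$
\rho(\phi)=\mathbb E\big[|H(\phi,U)-H(\phi^*,U)|^2\big].
$$

By (2.1), $|H(\phi,U)-H(\phi^*,U)|\le2B+(1+B)|\phi-\phi^*|$. Moreover, $H(\cdot,U)$ is continuous at $\phi^*$ outside the null event $\{L=y^*\cdot A\}$. So $\rho$ is bounded on bounded sets and tends to $0$ at $\phi^*$. Since $\phi_k\to\phi^*$ almost surely, the second moments tend to $0$ by dominated convergence. By orthogonality, the $L^2$ norm of $\sum_{k\le n}\delta_k$ on $\Omega_\infty$ is $o(\sqrt n)$.

The i.i.d. CLT, applied to the first sum on the right of (A.2), now gives

$$
\frac1{\sqrt n}\sum_{k=0}^{n-1}h(\phi_k)\xrightarrow{\mathcal L}\mathcal N(0,\Gamma).\tag{A.3}
$$

*Step 3: Linearization.* We have the exact identity $h(\phi)=P(\phi-\phi^*)+\big(r(y),\,C^*-V(y)\big)$. The left side of (A.3) therefore equals

$$
\sqrt n\,P\big(\overline\phi_n-\phi^*+b_n\big)-\Big(0,\ \frac1{\sqrt n}\sum_{k=0}^{n-1}\big(V(y_k)-C^*\big)\Big).
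$$

By Proposition 3.5 and (A.1), the $L^1$ norm of the last term on $\Omega_\infty$ is $O(n^{1/2-\beta})$, which tends to $0$. This proves (i).

Assume now (3.4). For each $\eta>0$, there is $K_\eta$ such that

$$
|r(y)|\le\eta|y-y^*|^{1/\beta}+K_\eta|y-y^*|^2\quad\text{whenever }|y-y^*|\le R.
$$

Since $1/\beta<2$, Jensen's inequality and (A.1) give

$$
\mathbb E\big[|r(y_k)|\mathbf 1_{\Omega_\infty}\big]\le\eta K_2^{1/(2\beta)}k^{-1/2}+K_\eta K_2\,k^{-\beta}.
$$

As $\eta$ is arbitrary and $\beta>\frac12$, the left side is $o(k^{-1/2})$. Summing over $k$ shows that $\sqrt n\,\mathbb E[|b_n|\mathbf 1_{\Omega_\infty}]\to0$. This proves (ii). □
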